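# On the Continuity of the Augustin Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The map from input distributions to their Augustin means of order $\alpha\in(0,\infty)$ is analyzed uniformly over all channels with countably generated output $\sigma$-algebras, for input distributions with finite Augustin information. The $f$-divergences that this map never increases are characterized. They are all $f$-divergences for $\alpha\ge1$, only the multiples of the squared Hellinger distance for $\alpha=1/2$, and only zero for $\alpha<1/2$. The worst case modulus of continuity in total variation is shown to be linear for $\alpha>1/2$, with an explicit optimal constant. It is asymptotic to $\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ for $\alpha=1/2$. For $\alpha<1/2$ it is of order $\varepsilon^{1/\tau}$, where $\tau\in(1,2)$ is the exponent for which the rotation by a right angle has numerical radius $\sqrt{\alpha/(1-\alpha)}$ on the real plane $\ell_\tau^2$.

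## I. Introduction

The Augustin information expresses the sphere packing and strong converse exponents of constant composition codes [1]–[3]. For an order $\alpha$, a channel $W$, and an input distribution $p$, it is

$$I_\alpha(p;W)\triangleq\inf\nolimits_{q}D_\alpha(W\|q|p),\tag{1}$$

where $q$ ranges over the probability measures on the output space. The minimizer $q_{\alpha,p}$ is the Augustin mean. Its existence and uniqueness were proved for finitely supported $p$ in [1], [3]. Cheng and Nakiboğlu [4] proved them whenever (1) is finite and the output $\sigma$-algebra is countably generated. Their proof represents a measure by the $\tau$th root of its density and minimizes in $L^\tau$.

Thus $p\mapsto q_{\alpha,p}$ is a well-defined map on very general spaces. For $\alpha=1$ it is the channel itself, so it is linear and obeys the data processing inequality. For other orders it is in general nonlinear and has no closed form. We ask how much of the data processing inequality survives, and in particular whether the map is Lipschitz in the $L^\tau$ coordinates of [4].

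The earlier results known to us concern finitely supported input distributions. The continuity of the Augustin information is studied in [5]. The concavity estimates of [3, §3.2] imply that a change of size $\varepsilon$ in $p$ moves the mean by $O(\sqrt{\varepsilon\ln(1/\varepsilon)})$, both measured in total variation. For $\alpha\ge1/2$, further bounds can be deduced from the algorithmic work of Chu, Tseng, and Li [6], [7]; see Remark 1.

We prove three results, under the hypotheses of [4] and uniformly over channels.

1. An $f$-divergence is never increased by $p\mapsto q_{\alpha,p}$ iff $f''$ satisfies an explicit condition (Theorem 1). For $\alpha\ge1$ the condition always holds. For $\alpha<1$ it holds for the order $\beta$ Rényi divergence iff $1-\alpha\le\beta\le\alpha$.
2. For $\alpha<1$ and $1\le\tau<\infty$, the map is Lipschitz in the $L^\tau$ coordinates iff
$$\sup_{0<z<1}\frac{|z^{\tau-1}-z|}{1+z^\tau}<\sqrt{\frac{\alpha}{1-\alpha}}$$
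(Theorem 2).
3. The worst case modulus of continuity in total variation is determined with its exact leading constant for $\alpha\ge1/2$, and up to factors depending on $\alpha$ for $\alpha<1/2$ (Theorem 3).

In §II, we fix the notation and describe pairs of Augustin means through a factorization of a likelihood ratio. In §III, we derive the data processing inequalities. In §IV, we change variables so that the problem becomes nearly linear, and obtain the continuity results. In §V, we compare the method with earlier ones and state what remains open.

## II. Preliminaries

A channel $W$ is a transition probability whose output $\sigma$-algebra is countably generated. The order $\alpha$ lies in $(0,\infty)$. The total variation norm is $\|\cdot\|$, so two probability measures are at distance at most $2$. The Rényi divergence is

$$D_\alpha(w\|q)\triangleq\tfrac1{\alpha-1}\ln\int\big(\tfrac{dw}{d\nu}\big)^\alpha\big(\tfrac{dq}{d\nu}\big)^{1-\alpha}d\nu,$$

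where $\nu$ dominates $w$ and $q$, and $D_1$ is the Kullback–Leibler divergence. Pinsker's inequality reads $D_\alpha(w\|q)\ge\frac{1\wedge\alpha}2\|w-q\|^2$ [8]. We set $D_\alpha(W\|q|p)\triangleq\int D_\alpha(W(x)\|q)\,p(dx)$.

**Definition 1.** For $x$ with $D_\alpha(W(x)\|q)<\infty$, the tilted channel is given by

$$\tfrac{dW_\alpha^q(x)}{d\nu}\triangleq e^{(1-\alpha)D_\alpha(W(x)\|q)}\big(\tfrac{dW(x)}{d\nu}\big)^\alpha\big(\tfrac{dq}{d\nu}\big)^{1-\alpha}.$$

The Augustin operator $\mathtt T_{\alpha,p}$ sends $q$ to the output marginal of the joint distribution $p\circledast W_\alpha^q$.

We call $p$ *admissible* if $I_\alpha(p;W)<\infty$. Let $q_p\triangleq\int W(x)\,p(dx)$, let $W_\sim(x)$ be the $q_p$-absolutely continuous part of $W(x)$, and let $q_{\tilde p}\triangleq\int W_\sim(x)\,p(dx)$.

**Lemma 1** ([4, Lemmas 5 and 7]). *For admissible $p$, the infimum in (1) has a unique minimizer $q_{\alpha,p}$. It is equivalent to $q_{\tilde p}$, and it is the only fixed point of $\mathtt T_{\alpha,p}$ that dominates $q_{\tilde p}$. For every probability measure $q$,*

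$$D_\alpha(W\|q|p)-I_\alpha(p;W)\ge D_{1\wedge\alpha}(q_{\alpha,p}\|q).\tag{2}$$

Throughout, $p_0$ and $p_1$ are admissible for the same channel, and $q_i\triangleq q_{\alpha,p_i}$. The pair is *comparable* if $p_0$ and $p_1$ are equivalent and $dp_1/dp_0$ is bounded away from $0$ and $\infty$.

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, we denote the $f$-divergence by $\Delta_f$. For equivalent measures, $\Delta_f(p_1\|p_0)=\int f(dp_1/dp_0)\,dp_0$. With the usual extension to other pairs, $\Delta_f$ is jointly convex and lower semicontinuous in total variation [9]. For $\tau\in[1,\infty)$, the distance in the $L^\tau$ coordinates is

$$d_\tau(p_0,p_1)\triangleq\Big(\int\Big|\big(\tfrac{dp_1}{d\nu}\big)^{1/\tau}-\big(\tfrac{dp_0}{d\nu}\big)^{1/\tau}\Big|^\tau d\nu\Big)^{1/\tau}.$$

Thus $d_1$ is the total variation distance and $d_2$ is the Hellinger distance. Moreover, $d_\tau^\tau=\Delta_f$ for the convex function $f(z)=|z^{1/\tau}-1|^\tau$.

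The next lemma allows us to prove every upper bound for comparable pairs only.

**Lemma 2.** *The admissible distributions of a channel form a convex set. Let $\Phi:[0,\infty]\to[0,\infty]$ be nondecreasing. If $\Delta_f(q_1\|q_0)\le\Phi(\Delta_f(p_1\|p_0))$ for all comparable pairs, then the same holds for all admissible pairs.*

*Proof.* The first step follows [3, §3.2]. Let $p^\lambda=(1-\lambda)p_0+\lambda p_1$, and let $\hbar$ be the binary entropy. Note that $D_\alpha(w\|q')\le D_\alpha(w\|q)-\ln\gamma$ whenever $q'\ge\gamma q$. Substituting $(1-\lambda)q_0+\lambda q_1$ in (1) therefore gives

$$I_\alpha(p^\lambda;W)\le(1-\lambda)I_\alpha(p_0;W)+\lambda I_\alpha(p_1;W)+\hbar(\lambda).$$

So $p^\lambda$ is admissible. Call its mean $q^\lambda$. Applying (2) to $p_0$ and to $p_1$ with $q=q^\lambda$, we get

$$(1-\lambda)D_{1\wedge\alpha}(q_0\|q^\lambda)+\lambda D_{1\wedge\alpha}(q_1\|q^\lambda)\le\hbar(\lambda).$$

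By Pinsker's inequality, $q^\lambda\to q_0$ and $q^{1-\lambda}\to q_1$ as $\lambda\downarrow0$. For $\lambda\in(0,1/2)$ the pair $(p^\lambda,p^{1-\lambda})$ is comparable. It is a mixture of $(p_0,p_1)$ and $(p^{1/2},p^{1/2})$, so $\Delta_f(p^{1-\lambda}\|p^\lambda)\le\Delta_f(p_1\|p_0)$. Lower semicontinuity completes the proof. ∎

**Lemma 3.** *(a) For a comparable pair, $J_i\triangleq p_i\circledast W_\alpha^{q_i}$ has marginals $p_i$ and $q_i$. Let $\mathbf E_i$ be the expectation under $J_i$. There are positive finite functions $s$ of the input and $t=dq_1/dq_0$ of the output such that*

$$\tfrac{dJ_1}{dJ_0}=s^\alpha t^{1-\alpha},\qquad \mathbf E_0[s^\alpha|\mathsf Y]=t^\alpha.\tag{3}$$

*(b) Conversely, let $J_0,J_1$ be probability mass functions on a product of two finite sets, with positive marginals. Suppose that (3) holds for some positive $s(x)$ and $t(y)$. Then there is a channel for which the output marginal of $J_i$ is the Augustin mean of its input marginal, for both $i=0$ and $i=1$.*

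*Proof.* (a) The output marginal is $q_i$ by the fixed point property. Since $p_0\sim p_1$, we have $q_{p_0}\sim q_{p_1}$, so $W_\sim$ is the same for both distributions. Hence $q_{\tilde p_0}\sim q_{\tilde p_1}$, and $q_0\sim q_1$ by Lemma 1. The first identity in (3) now follows from Definition 1, with

$$s(x)^\alpha=\tfrac{dp_1}{dp_0}(x)\,e^{(1-\alpha)[D_\alpha(W(x)\|q_1)-D_\alpha(W(x)\|q_0)]}.$$

The second follows from $\mathbf E_0[dJ_1/dJ_0|\mathsf Y]=t$.

(b) Denote the marginals by $p_i$ and $q_i$. By (3), $q_1=tq_0$. For each $x$, let $W(y|x)$ be proportional to $(J_0(x,y)q_0(y)^{\alpha-1})^{1/\alpha}$. Then $W(y|x)^\alpha q_i(y)^{1-\alpha}$, as a function of $y$, is proportional to $J_i(x,y)$. Thus $p_i\circledast W_\alpha^{q_i}=J_i$, and $q_i$ is a positive fixed point of $\mathtt T_{\alpha,p_i}$. It is the Augustin mean by Lemma 1. ∎

We write $m\triangleq dJ_1/dJ_0$ and $r\triangleq dp_1/dp_0$, so that $\mathbf E_0[m|\mathsf X]=r$ and $\mathbf E_0[m|\mathsf Y]=t$.

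## III. Data Processing Properties of the Augustin Mean

Let $f'$ be the right derivative of $f$, and let $f''$ be the measure given by $f''((u,v])=f'(v)-f'(u)$. We say that a divergence *contracts at order $\alpha$* if its value at $(q_1,q_0)$ is at most its value at $(p_1,p_0)$, for every channel and every admissible pair.

**Theorem 1.** *Let $\alpha\in(0,\infty)$. Then $\Delta_f$ contracts at order $\alpha$ iff, for all $0<u<v$,*

$$u^\alpha v^{1-\alpha}f''((u,v])\le\int_{(u,v]}z\,f''(dz)\le u^{1-\alpha}v^\alpha f''((u,v]).\tag{4}$$

*If (4) fails, there is a counterexample with three input and three output letters.*

*Proof.* Let $\ell_z(m)\triangleq f(z)+f'(z)(m-z)$. Integration by parts gives

$$\ell_v(m)-\ell_u(m)=\int_{(u,v]}(m-z)f''(dz).$$

Hence (4) is equivalent to

$$\ell_t(s^\alpha t^{1-\alpha})\le\ell_s(s^\alpha t^{1-\alpha})\qquad\forall s,t>0.\tag{5}$$

*Sufficiency.* Assume first that, for some finite $K$,

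$$\ell_z(m)\le K(1+m)\qquad\forall z,m>0.\tag{6}$$

For a comparable pair, $\ell_t(m)$ and $\ell_s(m)$ are then bounded above by a $J_0$-integrable function. Conditioning the first on $\mathsf Y$ and the second on $\mathsf X$, we get

$$\Delta_f(q_1\|q_0)=\mathbf E_0[\ell_t(m)]\overset{(a)}\le\mathbf E_0[\ell_s(m)]=\mathbf E_0[\ell_s(r)]\overset{(b)}\le\Delta_f(p_1\|p_0),$$

where $(a)$ uses (3) and (5), and $(b)$ uses $\ell_s\le f$.

For $\alpha\ge1$, every convex function satisfies (4), because $u^\alpha v^{1-\alpha}\le u$ and $v\le u^{1-\alpha}v^\alpha$. We may therefore replace $f$ outside $[1/n,n]$ by its tangents at the endpoints. The new function satisfies (6), and monotone convergence gives the claim for $f$.

For $\alpha<1$, we show that (4) implies (6). For $u<1<v$, let

$$F(v)=f'(v)-f'(1),\qquad H(u)=\ell_u(0)-\ell_1(0)=\int_{(u,1]}z\,f''(dz).$$

For $v>2$ and $u<1/2$, (4) gives

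$$\tfrac v2\big(F(v)-F(v/2)\big)\le v^\alpha F(v),\qquad H(u)-H(2u)\le2uf''((u,1])\le2u^{1-\alpha}H(u).$$

For large $k$, the sequences $F(2^k)$ and $H(2^{-k})$ thus grow at step $k$ by a factor of at most $(1-2^{1-k(1-\alpha)})^{-1}$. The product of these factors converges. So the slopes and the intercepts of the tangents are bounded above, which gives (6).

*Necessity.* Let $f$ be differentiable at the numbers $s$ and $t$, and put $m=s^\alpha t^{1-\alpha}$. Choose a positive probability vector $\pi$ and a number $t_3>0$ with $\pi_1s+\pi_2t+\pi_3t_3=1$. For small $\eta\ge0$, let

$$J_0=\begin{pmatrix}\pi_1&\eta&0\\0&\pi_2-\eta&0\\0&0&\pi_3\end{pmatrix},\qquad J_1=\begin{pmatrix}\pi_1s&\eta m&0\\0&\pi_2t-\eta m&0\\0&0&\pi_3t_3\end{pmatrix},$$

with rows indexed by the inputs. Then (3) holds with the output function $(s,t,t_3)$ and the input function $(s,s_2,t_3)$, where $\eta s^\alpha+(\pi_2-\eta)s_2^\alpha=\pi_2t^\alpha$. Hence Lemma 3(b) applies.

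The means do not depend on $\eta$, and they equal the input distributions at $\eta=0$. Contraction therefore forces the derivative of $\Delta_f(p_1\|p_0)$ at $\eta=0$ to be nonnegative. This derivative is $\ell_s(m)-\ell_t(m)$. So (5) holds at points of differentiability, and then everywhere by the right continuity of $f'$. ∎

**Corollary 1.**

*(a) For $\alpha\ge1$, every $f$-divergence contracts.*

*(b) For $\alpha<1$ and $\beta\in(0,\infty)$, $D_\beta$ contracts iff $1-\alpha\le\beta\le\alpha$.*

*(c) For $\alpha=1/2$, the contracting $f$-divergences are the nonnegative multiples of $d_2^2$. For $\alpha<1/2$, only the zero $f$-divergence contracts.*

A divergence that does not contract may still expand by no more than a bounded factor.

**Lemma 4.** *For $\alpha\in(0,1)$, every channel, and every admissible pair,*

$$D_1(q_1\|q_0)\le\frac{D_1(p_1\|p_0)}{\alpha},\qquad d_2^2(q_0,q_1)\le\frac{d_2^2(p_0,p_1)}{4\alpha(1-\alpha)}.$$

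*The first constant is optimal for all $\alpha\in(0,1)$, and the second for all $\alpha\in(0,1/2]$.*

Corollary 1 and Lemma 4 are proved in Appendices A and B.

**Remark 1.** For finite alphabets and $\alpha\in[1/2,1)$, the relative smoothness of the Augustin information [7, Lemma 5.3] combined with (2) gives $D_\alpha(q_1\|q_0)\le D_1(p_1\|p_0)$. Corollary 1(b) lowers the right side to $D_\alpha(p_1\|p_0)$ and removes the restriction on the alphabets. For $\alpha>1/2$, the contraction in Thompson's metric of [6, Lemma 5.2] yields a bound on $\max|\ln(q_1/q_0)|$ in terms of $\max|\ln(p_1/p_0)|$. The latter quantity is not controlled by $\|p_1-p_0\|$. Both [6] and [7] also cover classical-quantum channels, which we do not treat.

## IV. Modulus of Continuity of the Augustin Mean

For $\alpha\in(0,1)$ and $\tau\in[1,\infty)$, let

$$\kappa\triangleq\sqrt{\frac\alpha{1-\alpha}},\qquad M_\tau\triangleq\sup_{0<z<1}\frac{|z^{\tau-1}-z|}{1+z^\tau}.$$

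The constant $M_\tau$ is the numerical radius of the rotation $(x,y)\mapsto(-y,x)$ on real $\ell_\tau^2$; see [10]. We need only that $M_\tau<1$ for $\tau>1$, and that $M_\tau$ decreases continuously and strictly from $1$ to $0$ on $[1,2]$. The monotonicity holds because $(w-z)/(1+zw)$ increases with $w=z^{\tau-1}$. Hence for each $\alpha<1/2$ there is a unique $\tau^*\in(1,2)$ with $M_{\tau^*}=\kappa$.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\tau\in[1,\infty)$. There is a finite $C$ such that*

$$d_\tau(q_0,q_1)\le C\,d_\tau(p_0,p_1)$$

*for every channel and every admissible pair iff $M_\tau<\kappa$. If this holds and $\tau>1$, one can take $C=8\tau/((1\wedge\kappa)-M_\tau)$.*

**Definition 2.** For $\varepsilon\in(0,2]$, let $\omega_\alpha(\varepsilon)$ be the supremum of $\|q_1-q_0\|$ over all channels and all admissible pairs with $\|p_1-p_0\|\le\varepsilon$.

**Theorem 3.**

*(a) For $\alpha\in[1,\infty)$, $\omega_\alpha(\varepsilon)=\varepsilon$.*

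*(b) For $\alpha\in(1/2,1)$, $\omega_\alpha(\varepsilon)\le\frac{\varepsilon}{2\alpha-1}$ and $\lim_{\varepsilon\downarrow0}\frac{\omega_\alpha(\varepsilon)}\varepsilon=\frac1{2\alpha-1}$.*

*(c) As $\varepsilon\downarrow0$,*

$$\omega_{1/2}(\varepsilon)=(1+o(1))\,\varepsilon\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*(d) For $\alpha\in(0,1/2)$, there are positive finite $c_\alpha$ and $C_\alpha$ such that, for all $\varepsilon\in(0,2]$,*

$$c_\alpha\,\varepsilon^{1/\tau^*}\le\omega_\alpha(\varepsilon)\le C_\alpha\,\varepsilon^{1/\tau^*}.$$

*All of the lower bounds hold already for channels with finite alphabets.*

**Remark 2.** The exponent $1/\tau^*$ increases from $1/2$ to $1$ as $\alpha$ goes from $0$ to $1/2$. It is about $0.58$, $0.74$, and $0.87$ at $\alpha=0.01$, $0.1$, and $0.25$. The existence proof in [4] uses $\tau=2$ for $\alpha\ge1/2$, and in those coordinates the mean is $1$-Lipschitz by Corollary 1. For $\alpha<1/2$ it uses $\tau=1/(1-\alpha)$. In those coordinates the mean is uniformly Lipschitz at $\alpha=0.25$, but not at $\alpha=0.1$.

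The proofs rest on a change of variables. Let $\Gamma(b)\triangleq\tanh(\kappa^2\operatorname{artanh}b)$. For a finite measure $\mu$ on the product space, $\mu_{\mathsf X}$ and $\mu_{\mathsf Y}$ are its marginals, $\mathbf E_\mu[\cdot|\cdot]$ is its conditional expectation, and $\|\cdot\|_\tau$ is the norm of $L^\tau(\mu)$.

**Lemma 5.** *Let $\alpha\in(0,1)$. For any comparable pair, there are a measure $\mu$ of mass at most one and functions $a(x),b(y)\in(-1,1)$ such that*

$$J_0=(1-a)(1-b)\mu,\qquad J_1=(1+a)(1+b)\mu,\qquad\mathbf E_\mu[a|\mathsf Y]=\Gamma(b).\tag{7}$$

*Conversely, any two probability measures of the form (7) satisfy (3).*

*Proof.* Relate the two descriptions by

$$s^\alpha=\frac{1+a}{1-a},\qquad t^{1-\alpha}=\frac{1+b}{1-b},\qquad\mu=\frac{(1+s^\alpha)(1+t^{1-\alpha})}4J_0.$$

The first identity of (3) is then equivalent to the first two of (7). The remaining identities are equivalent because

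$$\mathbf E_0[s^\alpha|\mathsf Y]=\frac{1+\mathbf E_\mu[a|\mathsf Y]}{1-\mathbf E_\mu[a|\mathsf Y]},\qquad t^\alpha=\frac{1+\Gamma(b)}{1-\Gamma(b)}.$$

The mass of $\mu$ is $(2+\mathbf E_0[t^\alpha]+\mathbf E_0[t^{1-\alpha}])/4$, which is at most one by Jensen's inequality. ∎

Put $c\triangleq\Gamma(b)$, $\bar b\triangleq\mathbf E_\mu[b|\mathsf X]$, and $h\triangleq a+\bar b$. Taking marginals in (7), with the upper signs for $i=1$ and the lower signs for $i=0$, gives

$$p_i=(1\pm a)(1\pm\bar b)\mu_{\mathsf X},\qquad q_i=(1\pm b)(1\pm c)\mu_{\mathsf Y},\tag{8}$$

$$p_1-p_0=2h\,\mu_{\mathsf X},\qquad q_1-q_0=2(b+c)\,\mu_{\mathsf Y}.\tag{9}$$

Thus we need to bound $b$ and $c$ in terms of $h$. For $\kappa\le1$, the concavity of $\tanh$ on $[0,\infty)$ gives $\kappa^2\le\Gamma(b)/b\le1$. For $\kappa\ge1$, we have $\Gamma(b)/b\ge1$. Let $\bar\kappa\triangleq1\wedge\kappa$ and $v\triangleq\bar\kappa b$.

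**Lemma 6.** *Let $\phi$ be a bounded odd measurable function on $(-1,1)$ that is nonnegative on $(0,1)$, and let*

$$G(\xi,\zeta)\triangleq\bar\kappa\,\xi\phi(\xi)+\bar\kappa\,\zeta\phi(\zeta)-|\xi\phi(\zeta)-\zeta\phi(\xi)|.$$

*Then, in the setting of Lemma 5,*

$$\int G(|a|,|v|)\,d\mu\le\bar\kappa\int h\,\phi(a)\,d\mu.$$

*Proof.* Conditioning on $\mathsf X$ gives

$$\bar\kappa\int h\phi(a)\,d\mu=\int\big(\bar\kappa a\phi(a)+v\phi(a)\big)d\mu.$$

Conditioning on $\mathsf Y$ and using $\Gamma(b)/b\ge\bar\kappa^2$ gives

$$0\ge\int(\bar\kappa v-c)\phi(v)\,d\mu=\int\big(\bar\kappa v\phi(v)-a\phi(v)\big)d\mu.$$

Add the two relations. Since $\phi$ is odd, $|v\phi(a)-a\phi(v)|$ depends only on $|a|$ and $|v|$. ∎

*Proof of sufficiency in Theorem 2.* The case $\tau=1$ of Theorem 2, in both directions, is contained in Theorem 3. Let $\tau>1$ and $M_\tau<\kappa$, so that $M_\tau<\bar\kappa$.

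For $\phi(\xi)=\xi^{\tau-1}$ on $[0,1)$, homogeneity gives $G(\xi,\zeta)\ge(\bar\kappa-M_\tau)(\xi^\tau+\zeta^\tau)$. By Lemma 6 and Hölder's inequality,

$$(\bar\kappa-M_\tau)\big(\|a\|_\tau^\tau+\|v\|_\tau^\tau\big)\le\bar\kappa\|h\|_\tau\|a\|_\tau^{\tau-1}.$$

So $\|a\|_\tau$ and $\|v\|_\tau$ are both at most $\bar\kappa\|h\|_\tau/(\bar\kappa-M_\tau)$. Since $\|c\|_\tau\le\|a\|_\tau$ by (7), we get

$$\|b+c\|_\tau\le\frac{2\|h\|_\tau}{\bar\kappa-M_\tau}.$$

It remains to compare these norms with $d_\tau$. For $0<\zeta\le\xi$,

$$\frac{\xi-\zeta}{\tau\,\xi^{1-1/\tau}}\le\xi^{1/\tau}-\zeta^{1/\tau}\le\frac{\xi-\zeta}{\xi^{1-1/\tau}}.\tag{10}$$

In (8), the densities of $p_0$ and $p_1$ are at most $4$. The larger of the densities of $q_0$ and $q_1$ is at least $1$, because $b$ and $c$ have the same sign. So (9) and (10) give $\|h\|_\tau\le2\tau d_\tau(p_0,p_1)$ and $d_\tau(q_0,q_1)\le2\|b+c\|_\tau$. The three bounds together give the stated constant. ∎

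The lower bounds for $\alpha<1$ in Theorems 2 and 3 all come from one family of channels.

**Example 1** (A perturbation traveling along a path). Fix $\alpha\in(0,1)$, an odd $N\ge3$, and a small $\delta>0$. Fix also a number $z$ satisfying either $0<z<1\wedge\kappa^{-1}$ or $-1<z<-\kappa$. The even elements of $\{0,\dots,2N\}$ are the inputs, and the odd elements are the outputs. Let

$$u_k=\delta(-1)^{\lfloor k/2\rfloor}z^k\quad(k<N),\qquad u_N=0,\qquad u_{2N-k}=-u_k.$$

Set $a(k)=u_k$ for even $k$, and $b(k)=u_k/\kappa$ for odd $k$. For $k<N$, set $\kappa_k=\kappa$ if $k$ is even, and $\kappa_k=\Gamma(b(k))/u_k$ if $k$ is odd.

The measure $\mu$ gives mass $w_k/S$ to the input–output pair formed by $k$ and $k+1$. Here $S$ is a normalizing constant, $w_0=1$, $w_{2N-1-k}=w_k$, and

$$\frac{w_k}{w_{k-1}}=\frac{1/z-\kappa_k}{z+\kappa_k}\quad(1\le k\le N-2),\qquad\frac{w_{N-1}}{w_{N-2}}=\frac{|1/z-\kappa|}\kappa.\tag{11}$$

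We have $\kappa_k=\kappa+O(\delta^2z^{2k})$. Hence, for $\delta$ small in terms of $\alpha$ and $z$ alone, the weights are positive, $|a|,|b|\le1/2$, and

$$w_k=(1+O(\delta^2))\,Q^k\quad(k\le N-2),\qquad Q\triangleq\frac{1/z-\kappa}{z+\kappa},\tag{12}$$

uniformly in $k$ and $N$. For $\alpha=1/2$, $\Gamma$ is the identity, so $w_k=Q^k$ in (12) and we may take $\delta=1/2$ for every $z\in(0,1)$.

We now check (7) and compute $h$. For $1\le k\le N-2$, (11) says that

$$w_{k-1}/z-w_kz=\kappa_k(w_{k-1}+w_k).$$

* For odd $k\le N-2$, the neighboring values are $u_k/z$ and $-zu_k$. So $\mathbf E_\mu[a|\mathsf Y=k]=\kappa_ku_k=\Gamma(b(k))$. At $k=N$, both $\mathbf E_\mu[a|\mathsf Y=k]$ and $\Gamma(b(k))$ vanish.
* For even $k$ with $2\le k\le N-3$, the neighboring values are $-u_k/z$ and $zu_k$. So $h(k)=0$.
* At the first input, $h(0)=\delta(1+z/\kappa)$.
* If $z>0$, then $h(N-1)=0$ by the second part of (11). If $z<0$, then $h(N-1)=O(|z|^N)$.

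The reflection $k\mapsto2N-k$ covers the other half of the path. It also exchanges $J_0$ and $J_1$, so a single choice of $S$ makes both of them probability measures. This choice satisfies $\frac14\le S/\sum_kw_k\le\frac94$. By Lemmas 5 and 3(b), the construction is realized by a channel. For $z>0$, (9) gives

$$\|p_1-p_0\|=\frac{4\delta(1+z/\kappa)}S,\qquad\|q_1-q_0\|=\frac{4\delta}S\sum_{k\text{ odd},\,k<N}(w_{k-1}+w_k)\Big(\kappa_k+\frac1\kappa\Big)z^k.\tag{13}$$

*Proof of necessity in Theorem 2.* Let $\tau>1$ and $M_\tau\ge\kappa$. Then $\kappa<1$ and $\tau\ne2$. By continuity there is a $\rho\in(0,1)$ with

$$|\rho^{\tau-1}-\rho|=\kappa(1+\rho^\tau).\tag{14}$$

Take $z=\rho$ if $\tau<2$. If $\tau>2$, then (14) forces $\rho>\kappa$, and we take $z=-\rho$. In both cases (14) says that $Q=|z|^{-\tau}$.

Fix a small $\delta$. By (11) and (12), $w_k|z|^{k\tau}$ is bounded above and below for $k<N$, uniformly in $N$. Since $h$ vanishes outside four inputs, $\|h\|_\tau^\tau=O(1/S)$. On the other hand, each odd $k<N$ contributes at least a fixed multiple of $1/S$ to $\|b+c\|_\tau^\tau$.

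All densities in (8) lie in $[1/4,9/4]$. So (9) and (10) show that $d_\tau(q_0,q_1)/d_\tau(p_0,p_1)$ is at least a fixed multiple of $N^{1/\tau}$, which is unbounded. ∎

Theorem 3 is proved in Appendices C and D.

## V. Discussions

The existence and fixed point results of [4] enter through Lemma 3. That lemma turns a comparison of two Augustin means into a comparison of the marginals of two measures whose likelihood ratio is a product. The upper bounds then reduce to inequalities in two real variables. No derivative of $p\mapsto q_{\alpha,p}$ and no quantization of the alphabets is needed. In particular, the results cover the channels of [4, Example 1], for which $W(x)$ is not absolutely continuous in $q_p$.

Two ingredients have close relatives elsewhere. Testing against $\operatorname{sgn}(u)|u|^{\tau-1}$ and reducing to a two-point inequality is a standard method for symmetric Markov semigroups [11], [12]. Lemma 5 is what makes it applicable to our nonlinear problem.

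For finite alphabets, the Augustin mean is also the equilibrium price vector of a Fisher market with constant elasticity of substitution $\alpha$ and budgets $p$ [6]. Orders $\alpha\ge1$ correspond to gross substitutes, where prices are monotone in the budgets. Theorem 3(a) is therefore in line with the principle of Crandall and Tartar [13] that maps preserving order and mass are nonexpansive in $L^1$. That principle cannot apply for $\alpha<1$, where the map can expand distances.

The lower bounds for $\alpha<1$ use alphabets that grow as $\varepsilon\downarrow0$, so they do not describe any fixed finite channel. For Theorem 3(d), $O(\ln(1/\varepsilon))$ letters suffice. We have not determined the optimal constants in Theorem 3(d), or in Theorem 2 for $\tau\notin\{1,2\}$. Classical-quantum channels would need a different argument, because (3) relies on likelihood ratios.

## Appendix

### A. Proof of Corollary 1

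Part (a) was shown in the proof of Theorem 1.

(b) For $\beta\ge1$, $D_\beta$ is an increasing function of the $f$-divergence generated by $z\ln z$ or by $z^\beta-1$. These generators violate (6), and hence violate (4) when $\alpha<1$.

For $\beta<1$, $D_\beta$ is an increasing function of $\Delta_f$ with $f(z)=1-z^\beta$. Here $f''$ is proportional to $z^{\beta-2}dz$. The upper bound in (4), with $u=1$ and $v\to\infty$, forces $\beta\le\alpha$. The lower bound, with $v=1$ and $u\to0$, forces $\alpha+\beta\ge1$.

Conversely, let $1-\alpha\le\beta\le\alpha$. With $\rho=s/t$, (5) reads

$$(1-\beta)\rho^\beta+\beta\rho^{\alpha+\beta-1}\le(1-\beta)+\beta\rho^\alpha.$$

Both exponents on the left lie in $[0,\alpha]$, and their weighted mean is $\alpha\beta$. Bounding the convex function $x\mapsto\rho^x$ by its chord over $[0,\alpha]$ proves the inequality.

(c) For $\alpha<1/2$ we have $u^\alpha v^{1-\alpha}>u^{1-\alpha}v^\alpha$, so (4) forces $f''=0$. For $\alpha=1/2$, (4) says that $\int_{(u,v]}zf''(dz)=\sqrt{uv}\,f''((u,v])$. Applying this to $(u,w]$, $(w,v]$, and their union gives

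$$\frac{f''((u,w])}{u^{-1/2}-w^{-1/2}}=\frac{f''((w,v])}{w^{-1/2}-v^{-1/2}}\qquad\forall\,u<w<v.$$

This ratio is therefore the same for all intervals, and $f''$ is a multiple of $z^{-3/2}dz$. Thus $\Delta_f$ is a multiple of $d_2^2$, which does contract by (b). ∎

### B. Proof of Lemma 4

Let the pair be comparable. By (3), $t^\alpha=r\cdot(t/m)\cdot(s^\alpha/r)$. Hence

$$\alpha\ln t\le\ln r+(t/m-1)+(s^\alpha/r-1).$$

We have $\mathbf E_1[t/m]=\mathbf E_0[t]=1$ and $\mathbf E_1[s^\alpha/r]=\mathbf E_0[s^\alpha]=\mathbf E_0[t^\alpha]\le1$. Taking $\mathbf E_1$ proves the first inequality.

Since $r=s^\alpha\mathbf E_0[t^{1-\alpha}|\mathsf X]$, we have $2\sqrt r\le s^\alpha+\mathbf E_0[t^{1-\alpha}|\mathsf X]$. Therefore

$$d_2^2(p_0,p_1)=2-2\mathbf E_0[\sqrt r]\ge\mathbf E_0[(t^\alpha-1)(t^{1-\alpha}-1)]\ge4\alpha(1-\alpha)\mathbf E_0[(\sqrt t-1)^2].$$

The last step is the scalar Stroock–Varopoulos inequality, that is, the Cauchy–Schwarz bound

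$$\Big(\int_1^tz^{-1/2}dz\Big)^2\le\int_1^tz^{\alpha-1}dz\int_1^tz^{-\alpha}dz.$$

For the optimality of $1/\alpha$, take $W(0)=(1,0)$, $W(1)=(\eta,1-\eta)$, $p_0=(1-\varepsilon,\varepsilon)$, and $p_1=(0,1)$. Then $q_1=W(1)$. The fixed point equation gives first $q_0(0)\ge1-\varepsilon$, and then $q_0(1)^\alpha\le\varepsilon\eta^{-\alpha}(1-\varepsilon)^{\alpha-1}$. So

$$D_1(q_1\|q_0)\ge\tfrac{1-\eta}\alpha\ln\tfrac1\varepsilon-O(1),\qquad D_1(p_1\|p_0)=\ln\tfrac1\varepsilon.$$

Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$.

For the second constant, let $\alpha\le1/2$ and $\kappa=\sqrt{\alpha/(1-\alpha)}$. Apply Lemma 3(b) on $\{-1,1\}^2$ with

$$J_0(x,y)=\tfrac{1+\kappa xy}4,\qquad s^\alpha=\gamma(1+\varepsilon x),\qquad t^\alpha=\gamma(1+\varepsilon\kappa y),$$

where $\gamma=1+O(\varepsilon^2)$ is chosen so that $\mathbf E_0[t]=1$. Then $t=1+\varepsilon\kappa y/\alpha+O(\varepsilon^2)$ and $r=1+2\varepsilon x+O(\varepsilon^2)$. The ratio of the squared Hellinger distances tends to $\kappa^2/(4\alpha^2)=1/(4\alpha(1-\alpha))$. ∎

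### C. Proof of the Upper Bounds in Theorem 3

The upper bound in (a) follows from Corollary 1(a). For the other parts, Lemma 2 allows us to take a comparable pair with $\|p_1-p_0\|\le\varepsilon$. By (9), $\|h\|_1\le\varepsilon/2$.

*Part (b).* Here $b$ and $c$ have the same sign and $|c|\ge|b|$. Conditional expectations contract $L^1(\mu)$, so

$$\|p_1-p_0\|\ge2\|a\|_1-2\|\bar b\|_1\ge2\|c\|_1-2\|b\|_1=2\|c-b\|_1=\mathbf E_0|t^\alpha-t^{1-\alpha}|.$$

The last equality follows from (8) and $t^\alpha-t^{1-\alpha}=\frac{2(c-b)}{(1-b)(1-c)}$.

The function $(2\alpha-1)(t-1)-(t^\alpha-t^{1-\alpha})$ has a double zero at $1$, is bounded near $0$, and is $O(t)$ at infinity. Its absolute value is thus at most $K(\sqrt t-1)^2$ for some $K=K(\alpha)$. Since $d_2$ contracts by Corollary 1(b),

$$(2\alpha-1)\|q_1-q_0\|\le\|p_1-p_0\|+K\,d_2^2(p_0,p_1).$$

Apply this to the $n$ pairs $(p^{j/n},p^{(j+1)/n})$ on the segment from $p_0$ to $p_1$, and sum. By comparability, each pair has $d_2^2=O(n^{-2})$, uniformly in $j$. Letting $n\to\infty$ gives $(2\alpha-1)\|q_1-q_0\|\le\|p_1-p_0\|$.

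*Part (c).* Here $\bar\kappa=1$ and $v=b=c$. For small $\varepsilon$, put

$$L=\ln\tfrac1\varepsilon,\qquad R=\frac L{(\ln L)^2}>1,\qquad K=R\ln R,\qquad\Lambda=\frac{R-1}{R+1}\ln R.$$

Let $\phi(0)=0$ and $\phi(\xi)=K+\ln(1\vee\frac\xi\varepsilon)$ for $\xi\in(0,1)$. Then $|\phi|\le K+L$. We claim that

$$G(\xi,\zeta)\ge\Lambda(\xi+\zeta-2R\varepsilon).\tag{15}$$

By symmetry we may assume $\zeta\le\xi$. If $\zeta=0$, then $G\ge K\xi$, which suffices. Otherwise $G$ is the smaller of

$$(\xi-\zeta)\phi(\xi)+(\xi+\zeta)\phi(\zeta)\qquad\text{and}\qquad2\zeta\phi(\xi)+(\xi-\zeta)\big(\phi(\xi)-\phi(\zeta)\big).$$

The first expression is at least $K(\xi+\zeta)$. The second is a sum of two nonnegative terms, and there are three cases.

* If $\zeta\ge\xi/R$, its first term is at least $2K(\xi+\zeta)/(R+1)\ge\Lambda(\xi+\zeta)$.
* If $\zeta<\xi/R$ and $\xi\ge R\varepsilon$, then $\phi(\xi)-\phi(\zeta)\ge\ln R$. So its second term is at least $\Lambda(\xi+\zeta)$.
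* If $\xi<R\varepsilon$, the right side of (15) is negative.

This proves (15). Since $\mu$ has mass at most one, (9), (15), and Lemma 6 give

$$\|q_1-q_0\|\le2\big(\|a\|_1+\|b\|_1\big)\le\Big(4R+\frac{K+L}\Lambda\Big)\varepsilon=(1+o(1))\frac{\varepsilon L}{\ln L}.$$

*Part (d).* Let $\tau=\tau^*$, so that $\bar\kappa=\kappa=M_\tau$. The pure power $\xi^{\tau-1}$ now gives only $G\ge0$, so we modify it near the origin. For $\eta>0$, let

$$\chi(\xi)=\big(1\wedge\tfrac\xi\eta\big)^{2-\tau},\qquad\phi(\xi)=\xi^{\tau-1}\chi(\xi).$$

Then $|\phi|\le1$, $\phi$ is linear up to $\eta$, and $\phi(\xi)/\xi$ is nonincreasing. For $\zeta\le\xi$,

$$G(\xi,\zeta)=\phi(\xi)(\kappa\xi+\zeta)-\phi(\zeta)(\xi-\kappa\zeta)\overset{(a)}\ge\big(\chi(\xi)-\chi(\zeta)\big)\,\xi^{\tau-1}(\kappa\xi+\zeta)\ge0.$$

Here $(a)$ uses $\zeta^{\tau-1}(\xi-\kappa\zeta)\le\xi^{\tau-1}(\kappa\xi+\zeta)$, which is a restatement of $M_\tau\le\kappa$.

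Consider the set on which $\eta/4<|v|\le\eta/2$. If $|a|\ge\eta$, the last display gives $G(|a|,|v|)\ge\kappa(1-2^{\tau-2})\eta^\tau$. If $|a|<\eta$, then

$$G(|a|,|v|)=\kappa\eta^{\tau-2}(a^2+v^2)\ge\kappa\eta^\tau/16.$$

By Lemma 6, this set has $\mu$-measure at most $K\varepsilon\eta^{-\tau}$, where $K$ depends only on $\alpha$. Summing over $\eta=2^{j+2}\theta$ for $j\ge0$ gives $\mu(|v|>\theta)\le K\varepsilon\theta^{-\tau}$ for all $\theta>0$. Since $|c|\le|b|$ and $\mu$ has mass at most one,

$$\|q_1-q_0\|\le\frac4\kappa\|v\|_1\le\frac4\kappa\int_0^\infty\big(1\wedge K\varepsilon\theta^{-\tau}\big)d\theta=\frac{4\tau}{\kappa(\tau-1)}(K\varepsilon)^{1/\tau}.\qquad∎$$

### D. Proof of the Lower Bounds in Theorem 3

The noiseless binary channel has $q_{\alpha,p}=p$, which proves the lower bound in (a).

For (b) and (c) we use a dilution argument. Suppose that a pair obtained from Lemma 3(b) has $\|p_1-p_0\|=\varepsilon_0$ and $\|q_1-q_0\|=A\varepsilon_0$. Add one new input letter and one new output letter, with $s=t=1$ there. Mix $J_0$ and $J_1$ with the point mass at this new pair of letters, using the same weight for both. Then (3) still holds, and both distances are multiplied by the same arbitrary factor in $(0,1)$. Hence

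$$\omega_\alpha(\varepsilon)\ge A\varepsilon\qquad\forall\varepsilon\le\varepsilon_0.\tag{16}$$

*Part (b).* In Example 1 with $z>0$, let first $\delta\downarrow0$ and then $z\downarrow0$. Then $Q\to\infty$ and $Qz\to1/\kappa$. By (12) and (13),

$$A\to\big(\kappa+\kappa^{-1}\big)\sum_{k\text{ odd},\,k<N}\kappa^{-k}.$$

As $N\to\infty$, this tends to $\frac{\kappa^2+1}{\kappa^2-1}=\frac1{2\alpha-1}$. The claim follows from (16).

*Part (c).* Take $\delta=1/2$ and $z=1/(N\ln N)$. Then $Qz=\frac{1-z}{1+z}$, and (13) gives

$$A\ge\frac{N-1}{1+z}\Big(\frac{1-z}{1+z}\Big)^N=(1-o(1))N.$$

Every weight is at most $z^{-N}$, so $S\le5Nz^{-N}$ and $\ln(1/\varepsilon_0)\le(1+o(1))N\ln N$.

Fix $\eta\in(0,1)$ and put $L=\ln(1/\varepsilon)$. Let $N$ be an odd integer nearest to $(1-\eta)L/\ln L$. For all small $\varepsilon$ we then have $\varepsilon\le\varepsilon_0$, and (16) gives

$$\omega_{1/2}(\varepsilon)\ge(1-\eta-o(1))\frac{\varepsilon L}{\ln L}.$$

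Since $\eta$ is arbitrary, the claim follows.

*Part (d).* Let $\tau=\tau^*$, let $z=\rho$ solve (14), and fix a small $\delta$. Then $Q=z^{-\tau}>1$. By (11) and (12), $S$ is within constant factors of $Q^N$. Keeping only the term $k=N-2$ in (13), we get

$$\|p_1-p_0\|\le K_1Q^{-N},\qquad\|q_1-q_0\|\ge K_2z^N=K_2Q^{-N/\tau},$$

with positive $K_1$ and $K_2$ that do not depend on $N$.

Given $\varepsilon\in(0,2]$, take the least odd $N\ge3$ with $K_1Q^{-N}\le\varepsilon$. Then $Q^{-N}$ is at least a fixed multiple of $\varepsilon$. Hence $\omega_\alpha(\varepsilon)\ge c_\alpha\varepsilon^{1/\tau}$. ∎
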